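# An interior-point ℓ₁-penalty method with matrix elastics, and its conditional optimality for nonconvex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total work needed to find an approximate Fritz John point of a nonconvex program, with dual residual $\epsilon$ and with infeasibility and complementarity $\delta\ge\epsilon$. No constraint qualification is made. The functions and their first two derivatives are assumed bounded near a level set of the infeasibility, and the Hessians $M$-Lipschitz, with known constants. We add to the elastic form of the $\ell_1$-penalty problem a matrix variable that absorbs the curvature of the constraints. From a nearly feasible point, the resulting method needs $\tilde O(\epsilon^{-1}\delta^{-1/2}+\sqrt M\,\epsilon^{-3/2})$ Newton steps, up to factors polynomial in the dimensions and the bounds. For quadratic objective and constraints the second term vanishes. We prove that the remaining rate has the best possible exponent along every curve $\delta=\epsilon^\alpha$, with $\alpha\in(0,1]$ rational, unless every discrete local search over $T$ objective values can be accelerated by a power of $T$. Under the same proviso, no degree of smoothness improves the exponent $3/2$ obtained for $\delta=\epsilon$. The method also solves uniformly regular systems of quadratic equations in a number of steps nearly linear in their condition number.

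## 1 Introduction

We consider the nonlinear program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0\ \text{ and }\ c_{\mathcal I}(x)\ge0, \tag{1.1}$$

with $m\ge1$ constraints, whose Jacobian is $J(x)$. All functions are smooth, and none need be convex. Let $\vartheta_i=|c_i|$ for $i\in\mathcal E$, let $\vartheta_i=\max[-c_i,0]$ for $i\in\mathcal I$, and let $\vartheta=\sum_i\vartheta_i$. We call $x$ an *$(\epsilon,\delta)$-Fritz John point* if there are $\lambda_0\ge0$ and $\lambda$, with $\lambda_{\mathcal I}\ge0$ and $\max[\lambda_0,\|\lambda\|_\infty]=1$, such that

$$\|\lambda_0\nabla f(x)-J^T(x)\lambda\|\le\epsilon,\qquad \vartheta(x)\le\delta\qquad\text{and}\qquad|\lambda_ic_i(x)|\le\delta\ \text{ for all } i. \tag{1.2}$$

Gould, Orban and Toint (2003) proposed to solve (1.1) by rewriting the penalty function $\phi^{\rm P}=f+\nu\vartheta$ with elastic variables and applying a barrier method. Their method needs no constraint qualification, and they argued that the extra variables soften the constraints and so allow longer steps. This raises two questions. How long can the steps be made by adding variables? And can a method of any other kind do better?

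Our answers are as follows. The bounds hold under the smoothness assumptions of Section 2.2, and $\tilde O$ hides logarithms and factors polynomial in the dimensions and in the bound $L$ defined there.

1. With one further, matrix-valued, elastic variable, a barrier method started at a nearly feasible point attains (1.2) in
$$\tilde O\left(\frac1{\epsilon\sqrt\delta}+\frac{\sqrt M}{\epsilon^{3/2}}\right) \tag{1.3}$$
Newton steps whenever $\epsilon\le\delta$. Here $M$ is a Lipschitz constant of the Hessians (Theorem 4.4). From other starting points, it may instead end at an approximate critical point of $\vartheta$.
2. For quadratic $f$ and $c$ we have $M=0$, and the exponent in (1.3) is then optimal among *all* algorithms for $\delta=\epsilon^\alpha$, $\alpha\in(0,1]$ rational, unless generic local search can be accelerated polynomially (Theorem 5.1).
3. If $c$ is quadratic and the singular values of $J$ are at least $\varsigma$ on a level set of $\vartheta$, then $\tilde O(1/\varsigma)$ steps reach the region where Newton's method for $c(x)=0$ converges quadratically (Corollary 4.5). The corresponding bound for the modified Gauss–Newton method is $O(1/\varsigma^2)$ (Nesterov, 2007).

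The idea behind (1.3) is simple. In the quadratic models of the constraints, we replace the outer product of the step by a matrix variable, which makes the model convex. We do not round the result. The difference between the matrix and the outer product is *carried over* to the next iteration as an elastic variable. It is kept bounded, and is removed only once, at termination, by solving one linear system.

Section 2 describes the reformulation and Section 3 the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 concludes.

Without constraints, cubic regularization needs $O(\epsilon^{-3/2})$ iterations (Nesterov and Polyak, 2006). This is the best dimension-free evaluation bound for Lipschitz Hessians (Carmon, Duchi, Hinder and Sidford, 2020). The same order is known for linear constraints (Haeser, Liu and Ye, 2019) and for regular equality constraints (Curtis, Robinson and Samadi, 2018).

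For general constraints, most results count evaluations only. Examples are Cartis, Gould and Toint (2011, 2022) and Birgin, Gardenghi, Martínez, Santos and Toint (2016). With $p$ derivatives, $O(\epsilon^{-(p+1)/p})$ evaluations suffice for a penalty function, but the subproblems are nonconvex. Among bounds with tractable subproblems and no constraint qualification, the best published one that we know is that of Hinder and Ye (2024), who solve $O(\epsilon^{-7/4})$ trust-region subproblems. Their points are strictly feasible and their count does not depend on $n$, while ours does. Jiang, He, Li, Hong and Zhang (2026) obtain $O(\epsilon^{-7/4})$ arithmetic operations with a first-order method, assuming linearly independent active gradients.

We take the scalar elastics and their closed-form elimination from Gould et al. (2003); De Marchi and Themelis (2024) develop the latter further. The convex model is a form of the relaxation of Shor (1987). Reductions from discrete search to stationary points appear in Hubáček and Yogev (2020) and Fearnley, Goldberg, Hollender and Savani (2024); ours must also preserve the exponent of the tolerance. It uses angle doubling, as does Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013).

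## 2 A lifted reformulation of the barrier problem

### 2.1 Notation and the elastic problem

Norms are Euclidean or spectral unless marked otherwise. We write $e$ for a vector of ones, and $\langle X,Y\rangle=\operatorname{tr}XY$ for symmetric matrices. Let $v=(x,s)$ with $s\in\mathbb R^m$, and define

$$\phi^{\rm S}(v)=f(x)+\nu\sum_{i\in\mathcal E}[c_i(x)+2s_i]+\nu\sum_{i\in\mathcal I}s_i,\qquad a(v)=(c(x)+s,\ s)\in\mathbb R^{2m}.$$

Let $A(v)$ be the Jacobian of $a$, and let $\nu_i\in\{\nu,2\nu\}$ be the coefficient of $s_i$ in $\phi^{\rm S}$. If $p_i=\min[c_i+s_i,s_i]$, then

$$\phi^{\rm S}(v)=\phi^{\rm P}(x)+\sum_i\nu_ip_i\qquad\text{and}\qquad\{a_i,a_{m+i}\}=\{p_i,\ p_i+|c_i|\}. \tag{2.1}$$

Hence minimizing $\phi^{\rm P}$ amounts to minimizing $\phi^{\rm S}$ subject to $a(v)\ge0$. The barrier function is $\phi^{\rm B}=\phi^{\rm S}-\mu\sum_j\log a_j$. An *inner iteration* has to find $v$ and $w\in\mathbb R^{2m}$ such that, with $W=\operatorname{diag}(w)$,

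$$\|\nabla\phi^{\rm S}(v)-A^T(v)w\|\le\epsilon,\qquad\|Wa(v)-\mu e\|\le\tfrac12\mu,\qquad(a(v),w)>0. \tag{2.2}$$

### 2.2 Assumptions

Let $L\ge1$ and $M\ge0$. We say that the problem is *$(L,M)$-smooth near* a set if the following holds on the closed unit ball about each of its points. The functions $f$ and $c_i$ are twice differentiable, their values, gradients and Hessians are bounded in norm by $L$, and their Hessians are $M$-Lipschitz.

Given a starting point $x^0$, we assume for the inner iteration that

**A1** $\ \nu\ge1$ and $0<\epsilon\le\mu\le\frac12$; and

**A2** $\ $the problem is $(L,M)$-smooth near $\mathcal X=\{x\mid\phi^{\rm P}(x)\le\phi^{\rm P}(x^0)+\varpi\}$, where $\varpi=m\mu[9+2\log(\nu L/\mu)]$.

We set $N=n+3m\ge4$, $\Gamma=\nu mN$ and

$$\omega=\frac\epsilon\mu,\qquad\hat M=M+\omega L,\qquad\Delta=\frac1{150}\sqrt{\frac{\epsilon}{\Gamma\hat M}},\qquad\tau=\Delta^2,\qquad\sigma=\frac{\epsilon\Delta}{20}. \tag{2.3}$$

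Then $\omega\le1$, $\Delta\le1/150$, $\sigma\le\mu$ and

$$\Gamma\hat M\Delta^2=\epsilon/22500,\qquad\Gamma L\Delta^2\le\mu/22500. \tag{2.4}$$

### 2.3 Matrix elastics

At a point $v$, we use local variables $z=(d,\xi)\in\mathbb R^{n+m}\times\mathbb R^{2m}=\mathbb R^N$ and the functions

$$F_0(z)=\phi^{\rm S}(v+d)+\mu\omega\,e^T\xi,\qquad F_j(z)=(1+\omega\xi_j)\,a_j(v+d),\quad j=1,\dots,2m.$$

The variable $\xi_j$ only rescales the $j$-th constraint. It is useful because stationarity of $F_0-\sum_jw_jF_j$ in $\xi_j$ is the complementarity condition $w_ja_j=\mu$.

Let $g_j$ and $H_j$ be the gradient and Hessian of $F_j$ at $z=0$. For $j\ge1$, with $e_j$ the $j$-th coordinate vector,

$$g_j=\begin{bmatrix}\nabla a_j\\ \omega a_je_j\end{bmatrix},\qquad H_j=\begin{bmatrix}\nabla^2a_j&\omega\nabla a_je_j^T\\ \omega e_j\nabla a_j^T&0\end{bmatrix}.$$

The Hessians depend on $x$ only. On the unit ball about a point of $\mathcal X$, each $H_j$ with $j\ge1$ has norm at most $3L$ and is $\hat M$-Lipschitz. The matrix $H_0$ has norm at most $2\nu mL$ and is $2\nu mM$-Lipschitz.

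Replacing $zz^T$ by a symmetric matrix $X$ in the Taylor models gives the affine functions

$$r_j(z,X)=a_j(v)+g_j^Tz+\tfrac12\langle H_j,X\rangle$$

and the convex model

$$Q_v(z,X)=\phi^{\rm S}(v)+g_0^Tz+\tfrac12\langle H_0,X\rangle-\mu\sum_j\log r_j(z,X).$$

The *matrix elastic* is a symmetric $N\times N$ matrix $Z$ with $\|Z\|<\tau$. We define

$$\Psi(x,Z)=\min_sQ_{(x,s)}(0,Z).$$

For $Z=0$, this is the implicit-elastic barrier function of Gould et al. (2003). The minimization is separable. Writing $r_i(0,Z)=s_i+\alpha_i$ and $r_{m+i}(0,Z)=s_i+\beta_i$, its solution is

$$s_i(x,Z)=\frac\mu{\nu_i}-\frac{\alpha_i+\beta_i}2+\sqrt{\Big(\frac{\alpha_i-\beta_i}2\Big)^2+\Big(\frac\mu{\nu_i}\Big)^2}. \tag{2.5}$$

At this solution, the smaller of $r_i$ and $r_{m+i}$ lies in $(\mu/\nu_i,\ 2\mu/\nu_i]$.

### 2.4 Basic results

We first relate $\Psi$ to the penalty function.

**Lemma 2.1.** *Under A1–A2, let $x$ be within unit distance of a point of $\mathcal X$, and let $\|Z\|\le\tau$. Then*

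$$\phi^{\rm P}(x)\le\Psi(x,Z)+m\mu(1+\log L)\qquad\textit{and}\qquad\Psi(x,0)\le\phi^{\rm P}(x)+2m\mu[1+\log(\nu/\mu)].$$

*Proof.* We have $\frac12|\langle H_j,Z\rangle|\le\frac32LN\tau$ for $j\ge1$, and $\frac12|\langle H_0,Z\rangle|\le\Gamma L\tau$. Adding $\frac32LN\tau$ to each $s_i(x,Z)$ therefore gives a point $v$ with $\phi^{\rm B}(v)\le\Psi(x,Z)+4\Gamma L\tau\le\Psi(x,Z)+\mu$.

Since $\log p+\log(p+|c_i|)\le2p+\log L$ and $2\mu\le\nu_i$, (2.1) gives $\phi^{\rm B}(v)\ge\phi^{\rm P}(x)-m\mu\log L$. This proves the first bound. For the second, take $p_i=\mu/\nu$ in (2.1). □

The next result shows that the convex model is accurate to third order, provided that $X-zz^T$ becomes the new matrix elastic.

**Lemma 2.2.** *Under A1–A2, let $v=(x,s)$ with $x\in\mathcal X$. Suppose that $\|z\|\le2\Delta$, that $Y=X-zz^T$ satisfies $\|Y\|\le\tau$, and that $r(z,X)>0$. If $x^+$ is the $x$-part of $v+d$, then*

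$$\Psi(x^+,Y)\le Q_v(z,X)+\sigma/45.$$

*Proof.* Substituting $X=Y+zz^T$ gives the identity

$$r_j(z,X)=(1+\omega\xi_j)(a_j+\nabla a_j^Td)+\rho_j,\qquad\rho_j=\tfrac12d^T\nabla^2a_j\,d+\tfrac12\langle H_j,Y\rangle,$$

in which $|\rho_j|\le2LN\Delta^2$. Hence $r_j/(1+\omega\xi_j)$ differs from $a_j+\nabla a_j^Td+\rho_j$ by at most $8\omega LN\Delta^3$. By Taylor's theorem, the latter quantity differs from $a_j(v+d)+\frac12\langle H_j(x^+),Y\rangle$ by at most $\frac43M\Delta^3+\hat MN\Delta^3$.

Let $v^+$ be obtained from $v+d$ by adding $10\hat MN\Delta^3$ to each scalar elastic. Then

$$a_j(v^+)+\tfrac12\langle H_j(x^+),Y\rangle\ \ge\ r_j/(1+\omega\xi_j)\ >\ 0 .$$

The $j$-th logarithmic term of $Q_{v^+}(0,Y)$ is therefore at most $-\mu\log r_j+\mu\omega\xi_j$. In the same way,

$$\phi^{\rm S}(v+d)+\tfrac12\langle H_0(x^+),Y\rangle\le\phi^{\rm S}(v)+\nabla\phi^{\rm S}(v)^Td+\tfrac12\langle H_0,X\rangle+3\Gamma M\Delta^3,$$

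and the increase of the elastics adds at most $20\Gamma\hat M\Delta^3$ to $\phi^{\rm S}$. Since $g_0^Tz=\nabla\phi^{\rm S}(v)^Td+\mu\omega e^T\xi$, we obtain

$$Q_{v^+}(0,Y)\le Q_v(z,X)+25\Gamma\hat M\Delta^3.$$

The last term equals $\sigma/45$ by (2.4). □

For a vector of multipliers $w$, let $G(w)=g_0-\sum_jw_jg_j$ and $K(w)=H_0-\sum_jw_jH_j$. Our last basic result explains how the matrix elastic is eventually discarded.

**Lemma 2.3.** *Under A1–A2, let $v=(x,s(x,Z))$ with $x\in\mathcal X$ and $\|Z\|\le\tau$. Suppose that $w>0$, $\|z\|\le\Delta$ and $\|G(w)+K(w)z\|\le0.15\,\epsilon$. Then $v^*=v+d$ and $w_j^*=(1+\omega\xi_j)w_j$ satisfy (2.2), and $\phi^{\rm P}(x^*)\le\phi^{\rm P}(x)+6m\mu$.*

*Proof.* The two blocks of $G+Kz$ are

$$\nabla\phi^{\rm S}-A^Tw^*+\Big(\nabla^2\phi^{\rm S}-\sum_jw_j\nabla^2a_j\Big)d\qquad\text{and}\qquad\omega\,[\mu e-W(a+Ad)],$$

with all functions evaluated at $v$. The entry of the first block that belongs to $s_i$ is $\nu_i-w_i^*-w_{m+i}^*$. As $w^*>0$, it follows that all $w_j$ and $w_j^*$ are at most $3\nu$.

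The vector $\nabla\phi^{\rm S}(v^*)-A^T(v^*)w^*$ differs from the first block by the Taylor remainder of $\nabla\phi^{\rm S}-A^Tw$ and by $\omega\sum_jw_j\xi_j[\nabla a_j(v^*)-\nabla a_j(v)]$. At most $m$ of the $a_j$ are nonlinear, so these two terms have total norm at most $\frac52\nu mM\Delta^2+3\nu m\omega L\Delta^2$. By (2.4), the first condition in (2.2) holds.

The second block gives

$$\|Wa(v^*)-\mu e\|\le0.15\mu+\tfrac32\nu mL\Delta^2\le0.16\mu .$$

Thus $\|W^*a(v^*)-\mu e\|\le0.16\mu(1+\Delta)+\mu\Delta\le\frac12\mu$. This also forces $a(v^*)>0$.

Finally, let $\mathcal L=\phi^{\rm S}-a^Tw^*$. The bounds following (2.5), together with (2.1) and (2.4), show that $a(v)>0$ and $\phi^{\rm S}(v)\le\phi^{\rm P}(x)+2m\mu+3\Gamma L\tau$. Therefore

$$\phi^{\rm P}(x^*)\le\phi^{\rm S}(v^*)\le\mathcal L(v^*)+3m\mu\le\mathcal L(v)+\epsilon\Delta+\tfrac52\nu mL\Delta^2+3m\mu\le\phi^{\rm P}(x)+6m\mu.\qquad\square$$

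## 3 The algorithm

We keep $Z$ bounded by the barrier $B(Z)=-\log\det(I-Z^2/\tau^2)\ge0$, and use $\Psi(x,Z)+\sigma B(Z)$ as merit function. Its scaled model is

$$\Phi_v(z,X)=\frac{Q_v(z,X)}\sigma-\log\det\Big(I+\frac{X-zz^T}\tau\Big)-\log\det\Big(I-\frac X\tau\Big).$$

This function is standard self-concordant. Indeed $\mu/\sigma\ge1$, and

$$\det(\tau I+X-zz^T)=\det\begin{bmatrix}\tau I+X&z\\ z^T&1\end{bmatrix}$$

is the determinant of a matrix that is affine in $(z,X)$.

> **Algorithm 3.1: Inner iteration with matrix elastics**
>
> **Step 0.** Compute the parameters (2.3). Set $x=x^0$ and $Z=0$.
>
> **Step 1.** Set $v=(x,s(x,Z))$ using (2.5). Compute the Newton direction $(\dot z,\dot X)$ of $\Phi_v$ at $(0,Z)$, and the Newton decrement $\chi$.
>
> **Step 2.** If $\chi\ge\frac12$, set $(z,X)=(0,Z)+(\dot z,\dot X)/(1+\chi)$. Replace $x$ by the $x$-part of $v+d$ and $Z$ by $X-zz^T$. Return to Step 1.
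>
> **Step 3.** Let $r_j=r_j(0,Z)$, $\dot r_j=g_j^T\dot z+\frac12\langle H_j,\dot X\rangle$ and $w_j=(\mu/r_j)(1-\dot r_j/r_j)$. Let $\Sigma$ act as $+I$ on the eigenspaces of $Z$ with nonpositive eigenvalue, and as $-I$ on the others. Solve
> $$[K(w)+(3\sigma/\tau)\Sigma]\,z=-G(w). \tag{3.1}$$
> Stop with $v^*=v+d$ and $w_j^*=(1+\omega\xi_j)w_j$.

Let $S=\tau I+Z$ and $T=\tau I-Z$, and let $w$ be as in Step 3. The Newton equations are

$$G(w)=-2\sigma S^{-1}\dot z,\qquad K(w)=2\sigma(S^{-1}-S^{-1}\dot XS^{-1})-2\sigma(T^{-1}+T^{-1}\dot XT^{-1}), \tag{3.2}$$

and the decrement is given by

$$\chi^2=\frac\mu\sigma\sum_j\Big(\frac{\dot r_j}{r_j}\Big)^2+2\dot z^TS^{-1}\dot z+\|S^{-1/2}\dot XS^{-1/2}\|_F^2+\|T^{-1/2}\dot XT^{-1/2}\|_F^2. \tag{3.3}$$

In an eigenbasis of $Z$, the Hessian in (3.3) is a positive diagonal matrix plus a term of rank at most $2m$. By the Woodbury formula, an iteration thus costs one evaluation of the functions and their first two derivatives, one eigendecomposition of order $N$, and $O(mN^3)$ further operations. We assume exact arithmetic.

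## 4 Complexity analysis

### 4.1 The inner iteration

**Theorem 4.1.** *Under A1–A2, let $D=\phi^{\rm P}(x^0)-\inf_{\mathcal X}\phi^{\rm P}$. Algorithm 3.1 is well defined, and executes Step 2 at most*

$$42000\,\sqrt{\nu mN}\,(D+\varpi)\left(\frac{\sqrt L}{\epsilon\sqrt\mu}+\frac{\sqrt M}{\epsilon^{3/2}}\right)$$

*times. Its output satisfies (2.2) and $x^*\in\mathcal X$.*

*Proof.* Suppose that $x\in\mathcal X$ and $\|Z\|<\tau$, as is true initially.

If $\chi\ge\frac12$, the damped Newton step stays in the domain of $\Phi_v$ and reduces $\Phi_v$ by at least $\chi-\log(1+\chi)\ge0.094$ (Nesterov, 2004, Theorem 4.1.12). Membership of the domain gives

$$-\tau I\prec Z^+=X-zz^T\preceq X\prec\tau I,$$

and hence $\|z\|^2<2\tau$ and $\det(\tau I-Z^+)\ge\det(\tau I-X)$. By Lemma 2.2,

$$\Psi(x^+,Z^+)+\sigma B(Z^+)\le\sigma\Phi_v(z,X)+\frac\sigma{45}\le\Psi(x,Z)+\sigma B(Z)-\frac\sigma{14}.$$

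Since $B\ge0=B(0)$, Lemma 2.1 shows that the $k$-th iterate satisfies

$$\phi^{\rm P}(x^k)+k\sigma/14\le\phi^{\rm P}(x^0)+\varpi-6m\mu. \tag{4.1}$$

By induction, all iterates lie in $\mathcal X$, and $k\le14(D+\varpi)/\sigma$. The stated bound follows from (2.3).

Now suppose that $\chi<\frac12$. By (3.3), $|\dot r_j|<r_j/2$, so $w>0$. Equations (3.2) and (3.3) also give

$$G^TSG\le\tfrac12\sigma^2\qquad\text{and}\qquad\sigma S^{-1}-3\sigma T^{-1}\preceq K\preceq3\sigma S^{-1}-\sigma T^{-1}.$$

Split any $z$ as $z_++z_-$, where $\Sigma z_\pm=\pm z_\pm$. On the first of these two subspaces $T^{-1}\preceq I/\tau$, and on the second $S^{-1}\preceq I/\tau\preceq T^{-1}$. Hence

$$(\Sigma z)^T\Big[K+\frac{3\sigma}\tau\Sigma\Big]z=z_+^TKz_+-z_-^TKz_-+\frac{3\sigma}\tau\|z\|^2\ \ge\ \sigma z^TS^{-1}z.$$

The system (3.1) is therefore nonsingular. As $\Sigma$ commutes with $S$, its solution satisfies

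$$\sigma z^TS^{-1}z\le(z^TS^{-1}z)^{1/2}(G^TSG)^{1/2},$$

so that $z^TS^{-1}z\le\frac12$. Since $S\prec2\tau I$, we obtain $\|z\|\le\Delta$ and

$$\|G+Kz\|=3\sigma\|z\|/\tau\le3\sigma/\Delta=0.15\,\epsilon.$$

Lemma 2.3 and (4.1) complete the proof. □

The output is an approximate critical point of the penalty function in the following sense.

**Corollary 4.2.** *Under A1–A2, the output yields $\lambda$ with $\|\lambda\|_\infty\le\nu$ and $\lambda_{\mathcal I}\ge0$ such that*

$$\|\nabla f(x^*)-J^T(x^*)\lambda\|\le2\sqrt m\,L\epsilon\qquad\textit{and}\qquad0\le\nu\vartheta_i(x^*)+\lambda_ic_i(x^*)\le6\mu\ \textit{ for all } i.$$

*Proof.* Scale each pair $(w_i^*,w_{m+i}^*)$ to a pair $(y_i,u_i)$ whose sum is $\nu_i$. By the $s$-components of (2.2), the scale factors are at most 2, and the first $m$ multipliers change by at most $\epsilon$ in norm. Set $\lambda_i=y_i-\nu$ for $i\in\mathcal E$ and $\lambda_i=y_i$ for $i\in\mathcal I$.

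The first bound follows from $\|J\|\le\sqrt mL$. The quantity $\nu\vartheta_i+\lambda_ic_i$ is nonnegative by the bounds on $\lambda$. It is at most $y_i(c_i+s_i)+u_is_i\le6\mu$ by (2.1) and (2.2). □

In particular, if $\|\lambda\|_\infty\le\nu/2$ then $\vartheta_i(x^*)\le12\mu/\nu$, and $x^*$ is an approximate Karush–Kuhn–Tucker point.

### 4.2 The outer iteration

Let $0<\epsilon\le\delta\le\frac12$, and write $\ell_\delta=\log(2mL/\delta)$ and

$$\mathcal C(\epsilon,\delta)=m^2\sqrt N\,(L\ell_\delta)^{3/2}\left(\frac1{\epsilon\sqrt\delta}+\frac{\sqrt M}{\epsilon^{3/2}}\right).$$

In this section, the constants in $O(\cdot)$ are absolute.

**Lemma 4.3.** *Suppose that the constraints are $(L,M)$-smooth near $\{x\mid\vartheta(x)\le\vartheta(x^0)+\delta/4\}$. In $1+O([\vartheta(x^0)+\delta]\,\mathcal C(\epsilon,\delta))$ iterations, Algorithm 3.1 finds a point $x$ of this set such that either $\vartheta(x)\le\delta/4$, or*

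$$\|J^T(x)\lambda\|\le\tfrac12\epsilon\quad\textit{and}\quad\sum_i[\vartheta_i(x)+\lambda_ic_i(x)]\le\tfrac18\delta \tag{4.2}$$

*for some $\lambda$ with $\lambda_{\mathcal I}\ge0$ and $\frac12\le\|\lambda\|_\infty\le1$.*

*Proof.* Run the algorithm with $f=0$, $\nu=1$, $\mu=\delta/(200m\ell_\delta)$ and dual tolerance $\min[\mu,\epsilon/(4\sqrt mL)]$. Then $\varpi\le\delta/4$ and $6m\mu\le\delta/8$. Theorem 4.1 gives the count, and Corollary 4.2 gives (4.2). Finally, (4.2) implies $(1-\|\lambda\|_\infty)\vartheta(x)\le\delta/8$, so $\|\lambda\|_\infty\ge\frac12$ if $\vartheta(x)>\delta/4$. □

To treat the objective, we use a sequence of targets, as in Birgin et al. (2016).

**Theorem 4.4.** *Let $0<\epsilon\le\delta\le\frac12$, and let (1.1) be $(L,M)$-smooth near $\{x\mid\vartheta(x)\le\max[\delta,\vartheta(x^0)+\delta/4]\}$. A total of $O([L+\vartheta(x^0)]\,\mathcal C(\epsilon,\delta))$ iterations of Algorithm 3.1 suffices to find either an $(\epsilon,\delta)$-Fritz John point, or a point with $\vartheta(x)>\delta/4$ that is critical for $\vartheta$ in the sense of (4.2). If $\vartheta(x^0)\le\delta/4$, the first outcome occurs.*

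*Proof.* If $\vartheta(x^0)>\delta/4$, apply Lemma 4.3. This gives the second outcome or a point $x$ with $\vartheta(x)\le\delta/4$.

Given such an $x$, append the inequality constraint $c_0(\cdot)=f(x)-\delta/2-f(\cdot)\ge0$. The enlarged infeasibility $\bar\vartheta$ satisfies $\bar\vartheta(x)\le3\delta/4$, and the enlarged constraints are $(3L,M)$-smooth near $\{\bar\vartheta\le\delta\}$. Lemma 4.3 returns $x'$ with $\bar\vartheta(x')\le\delta$ after $1+O(\delta\,\mathcal C)$ iterations.

If $\bar\vartheta(x')\le\delta/4$, then $\vartheta(x')\le\delta/4$ and $f(x')\le f(x)-\delta/4$, and we repeat from $x'$. This can happen at most $8L/\delta$ times.

Otherwise (4.2) holds for the enlarged constraints, with multipliers $(\lambda_0,\lambda)$. Each term of the sum in (4.2) is nonnegative, so $\lambda_ic_i\le\delta/8$. Also $\lambda_ic_i\ge-|\lambda_i|\vartheta_i$. Dividing the multipliers by their maximum norm gives (1.2). □

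### 4.3 Systems of quadratic equations

**Corollary 4.5.** *Let $c:\mathbb R^n\to\mathbb R^m$ be quadratic and $(L,0)$-smooth near $\{x\mid\|c(x)\|_1\le\|c(x^0)\|_1+1\}$. Suppose that $JJ^T\succeq\varsigma^2I$ on this set, where $0<\varsigma\le1$. Then $\operatorname{poly}(n,m,L)\,\varsigma^{-1}\log^{3/2}(2/\varsigma)$ iterations of Algorithm 3.1 give a point from which the minimum-norm Newton method converges quadratically to a zero of $c$.*

*Proof.* Apply Lemma 4.3 successively with $\delta_l=\frac124^{-l}$ and $\epsilon_l=\min[\varsigma/2,\delta_l]$, for $l=0,1,\dots$. The alternative (4.2) is impossible, so call $l$ ends with $\vartheta\le\delta_{l+1}$. Stop once $\delta_{l+1}\le\varsigma^2/(mL)$.

Up to polynomial and logarithmic factors, call $l$ costs $\sqrt{\delta_l}/\varsigma+1/\sqrt{\delta_l}$ iterations. Both terms sum geometrically to the stated bound. Thereafter a minimum-norm Newton step has length at most $\vartheta/\varsigma$ and gives $\vartheta^+\le mL\vartheta^2/(2\varsigma^2)$. □

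## 5 Conditional optimality for quadratic problems

A quadratic problem is known completely after one evaluation of its derivatives. A lower bound must therefore concern computation rather than information.

### 5.1 Local search and the main result

An instance of *local search* (Johnson, Papadimitriou and Yannakakis, 1988) consists of two Boolean circuits. The first, $\mathsf S$, maps bit strings to bit strings of the same length. The second, $\mathsf V$, maps them to $\{0,\dots,T-1\}$, where $T=2^K$. A *solution* is a string $u$ with $\mathsf V(\mathsf S(u))\le\mathsf V(u)$. If $\ell\ge K$ is the size of the instance, iterating $\mathsf S$ finds a solution in time $T\operatorname{poly}(\ell)$.

**H** $\ $There is no $a<1$ for which every instance can be solved in time $T^a\operatorname{poly}(\ell)$.

This hypothesis is unproved. Its analogue for black-box $\mathsf S$ and $\mathsf V$ is true, as one sees by hiding a path of length $T$ among long strings.

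**Theorem 5.1.** *Fix a rational $\alpha\in(0,1]$, and let $\delta=\epsilon^\alpha$. Consider problems (1.1) with linear objective, quadratic constraints and rational data that are $(L,0)$-smooth near $\{\vartheta\le\delta\}$. Suppose that some algorithm, given such a problem, $L$, $\epsilon$ and a point $x^0$ with $\vartheta(x^0)\le\delta/4$, always finds an $(\epsilon,\delta)$-Fritz John point in time $\epsilon^{-a}$ times a polynomial in $L$ and the input size. If $a<1+\alpha/2$, then H is false.*

Theorem 4.4 attains the exponent $1+\alpha/2$ on these problems, up to a logarithmic factor. The reduction below is valid whether time is measured in bit operations or in real arithmetic, provided that H is read in the same model.

We build a feasible set along which a "clock" turns as the objective decreases, and drives the iteration of $\mathsf S$. The motion can be blocked only at a solution. Rescaling then makes each step of the search cost a distance of about $\sqrt\delta$, on a slope of about $\epsilon$.

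Notation in this section is independent of Sections 2–4. The symbol $\Pi$ denotes positive quantities bounded by a polynomial in $\ell$, not necessarily the same at each occurrence.

### 5.2 A clocked circuit

**Slots and banks.** The clock has a phase $\theta$, taken modulo $2\pi T$, and hands $\zeta_k=\exp(\mathrm i\theta/2^k)$ for $k=0,\dots,K$. *Slot* $j$, taken modulo $8T$, is the interval $j\pi/4\le\theta<(j+1)\pi/4$. A pair $(u,j)$ is *valid* if $T\le j\le T+\mathsf V(u)$.

We use eight *banks*, indexed by $q$ modulo 8. Each is a circuit of NAND gates with inputs $(u,j)$, in which true and false are coded as $+1$ and $-1$. Bank $q$ computes

- a *validity bit*, which is true if $(u,j)$ is valid and $j\equiv q\pmod 8$;
- the successor $(\mathsf S(u),\,j+1\bmod 8T)$; and
- for $k=1,\dots,K$, the signs $b_k'$ and $b_k''$ of the cosine and sine of $2\pi(j+\frac12)/2^{k+3}$, which depend on two bits of $j$.

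Each wire has a real variable $b_i$ and a gate polynomial $P_i(b)$. For an input wire, $P_i$ copies the corresponding successor bit of the previous bank. For any other wire, $P_i=(1-b_{i'}-b_{i''}-b_{i'}b_{i''})/2$ is the NAND of two earlier wires.

**Tests.** There are four kinds of test, each with a residual $R$:

| test | residual $R$ |
|---|---|
| gate of wire $i$ | $b_i-P_i(b)$ |
| latch of wire $i$ | $b_i^2-1$ |
| validity check of a bank | $(\text{validity bit})-1$ |
| $k$-th clock check of a bank | $[1-\frac12(b_k'\operatorname{Re}\zeta_k+b_k''\operatorname{Im}\zeta_k)]^p$ |

Each test is *open* on an arc of values of $\theta$ modulo $2\pi$. During a slot $j\equiv q\pmod 8$, the following events occur one at a time, in this order.

1. The clock checks of bank $q-1$ close.
2. Its validity check and non-input gates close, and so do the input gates of bank $q$.
3. The latches of bank $q-1$ close.
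4. For each wire of bank $q+1$, in topological order, its gate opens and then its latch opens.
5. The checks of bank $q+1$ open.

We place the events at rational points of the unit circle, at angular distance at least $2\chi$ from each other and from the ends of the slots, where $\chi\ge1/\Pi$. An open test is *firm* if $\theta$ is at least $\chi$ from both ends of its arc. Otherwise it is *opening* or *closing*.

For each test, let $w$ be a rational affine function of $(\operatorname{Re}\zeta_0,\operatorname{Im}\zeta_0)$ that is positive on the circle exactly on the open arc, with gradient of norm between $\frac12$ and 1. On the arc, $w\le1$ and $|dw/d\theta|\le1$. Each arc has length between $4\chi$ and $3\pi/4$. With $\beta=\chi^2/10$, we therefore have $w\ge\beta$ for a firm test and $dw/d\theta\le-\beta$ for a closing one.

Set $\eta=10^{-9}\beta^3$, and let $p$ be the least power of two with $0.9^p\le\eta$. The *loads* are the functions $h=wR^2/\eta$, one for each test, and $h=b_i^2/4$, one for each wire.

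**Lemma 5.2.** *Suppose that all loads at $(b,\theta)$ are at most 2. Let $\theta$ lie in slot $j$, and let $u$ be given by the signs of the corresponding inputs of bank $q\equiv j$. Then $(u,j)$ is valid. If $u$ is not a solution, there is $\dot b$ with $\|\dot b\|\le\Pi$ such that every load $h\ge\frac12$ has derivative at most $-\beta/2$ in the direction $(\dot b,\dot\theta)=(\dot b,1)$.*

*Proof.* We have $|b_i|\le3$, and every firm test has $|R|\le\varsigma$, where $\varsigma=\sqrt{2\eta/\beta}\le\beta/20000$.

Call a wire of bank $q+1$ *pending* if its gate is open and its latch is not firm. At most one wire is pending. By the order of the events, every variable of an open gate or check has a firm latch, except for the pending wire in its own gate.

Let $b_i^*\in\{\pm1\}$ be the sign of $b_i$, except that $b_i^*=P_i(b^*)$ for the pending wire. A firm latch gives $|b_i-b_i^*|\le\varsigma$. Gates and validity checks have residuals in $\{0,\pm2\}$ at $b^*$, so all firm ones vanish there.

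*The current bank.* All tests of bank $q$ other than its input gates are firm. Thus $b^*$ is a correct evaluation of this bank on a valid pair $(u,j')$ with $j'\equiv j\pmod 8$.

Consider any correctly evaluated, firmly latched bank whose counter is $j-1$, $j$ or $j+1$. The angle between $\zeta_k$ and the vector of its two sign bits is at most $\pi/4+3\pi/16$. The bracket in its $k$-th clock check then lies in $[0,0.9]$, so the load is at most $\eta$.

If $j'\ne j$, then $j-j'$ is an odd multiple of $2^{k+2}$ for some $1\le k\le K$. This reverses the sign of $\zeta_k$ in the preceding estimate, so the bracket is at least $1.1$. That contradicts $|R|\le\varsigma$. Hence $j'=j$, and $(u,j)$ is valid.

*The neighbouring banks.* While a clock check of bank $q-1$ or $q+1$ is open, the latches and non-input gates of that bank are firm. So are the gates linking it with bank $q$. Its counter is therefore $j-1$ or $j+1$, respectively. We conclude that no clock check has load as large as $\frac12$.

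Suppose now that $u$ is not a solution. Then $(\mathsf S(u),j+1)$ is valid, so the validity check of bank $q+1$, if open, vanishes at $b^*$. It follows that an open gate or validity check with $R(b^*)\ne0$ must be closing.

*The direction.* Let $\dot b=\Lambda(b^*-b)$ with $\Lambda=130/\eta$. If $h=b_i^2/4\ge\frac12$, then $\dot h=\frac12\Lambda b_i(b_i^*-b_i)\le-\Lambda/4$. Any other load $h\ge\frac12$ belongs to an open test with $R^2\ge\eta/2$, and

$$\eta\dot h=\dot wR^2+2wR\dot R.$$

There are three cases.

(i) The test is a closing latch. Moving $b_i$ towards its sign does not increase $R^2$, so $\dot h\le-\beta R^2/\eta\le-\beta/2$.

(ii) It is any other test with $R(b^*)=0$. Each variable in which $R$ is nonlinear is within $4\varsigma$ of $b^*$. For an opening latch, this holds because the gate of its wire is firm. Expanding $R(b^*)$ about $b$ gives $|\dot R/\Lambda+R|\le16\varsigma^2\le|R|/2$. Since $|R|\le8$, we obtain $\dot h\le64/\eta-\Lambda h\le-1/\eta$.

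(iii) $R(b^*)\ne0$. The test is closing and its variables are firmly latched. Thus $1\le|R|\le3$, $w\le2\eta$ and $|\dot R|\le4\Lambda\varsigma$. Hence $\eta\dot h\le-\beta+6240\,\varsigma\le-\beta/2$. □

### 5.3 The quadratic program

Choose a rational $\gamma\in(0,\min[\alpha,\frac14])$ so small that $a^*=1+\alpha/2-3\gamma/2$ exceeds $a$. Choose $\epsilon$ such that $T\le\epsilon^{-a^*}=O(T)$ and such that $\epsilon$, $\delta$ and

$$\rho=\epsilon^\gamma,\qquad t=\sqrt{\delta/\rho},\qquad\kappa=\epsilon/\rho$$

are powers of two. Then $t\le1$, $\kappa tT\le1$ and $\kappa/t\le\rho$.

We may assume that $\rho$ is smaller than the reciprocal of any fixed polynomial in $\ell$. Otherwise $T$ is polynomially bounded, and iterating $\mathsf S$ solves the instance in polynomial time.

We now define quadratic constraints $C(X)$ in unscaled variables $X$.

**The clock.** We use complex variables $Z_0,\dots,Z_K$, each represented by two real ones, with the equations

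$$|Z_K|^2/2^K=2^K,\qquad Z_{k-1}=Z_k^2/2^{k+1}\quad(k=1,\dots,K). \tag{5.1}$$

Their solutions are $Z_k=2^k\zeta_k$. In the loads, we replace $\zeta_k$ by $Z_k/2^k$.

**The loads.** Let $H\le\Pi$ be an integer exceeding $|h|+2$ for every load on the region $|b_i|\le3$, $|\zeta_k|\le2$. For each load we introduce a variable $y_0$ representing $1+(h-1)/H$. It is defined by a sequence of equations of the form "new variable = quadratic in earlier variables". A single equation suffices for $h=b_i^2/4$. In general we need $\log_2p$ squarings and a bounded number of other equations.

Regard the new variables as polynomials in $b$, $\zeta$ and the residuals of these equations. Since $2^{O(p)}\le\Pi$, they and their first two derivatives are bounded by $\Pi$ on the above region, as long as the residuals are at most 1 in modulus.

**The inequalities.** Condition (1.2) allows small multipliers on inactive constraints, and these could balance our very small objective gradient. We therefore make each inequality nearly flat where its load is small. Let $k_1=\lceil\log_2(4H\log(1/\rho))\rceil$ and $k_2=k_1+\lceil2/\gamma\rceil$, so that $2^{k_2}\le\Pi$. For each load, impose

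$$y_i=y_{i-1}^2+\rho\quad(i=1,\dots,k_2),\qquad1-y_{k_2}\ge0. \tag{5.2}$$

Finally, let $F(X)=\operatorname{Re}Z_K$.

**Lemma 5.3.** *Suppose that $X$ violates no constraint by more than $\rho$. Then $|F|\le2T$, the constraints and their derivatives are bounded by $\Pi$, and the Jacobian of the equations has a right inverse of norm at most $\Pi$.*

*If, moreover, the input signs of no bank give a solution, there is a direction $\dot X$ with $\|\dot X\|\le\Pi$ along which $\dot F\le-\frac12$ and $\dot C_{\mathcal E}=0$. Along it, every inequality has $\dot C_i\ge-\Pi\epsilon$, and those with $C_i\le\frac12$ have $\dot C_i\ge1/\Pi$.*

*Proof.* Define $\theta$ by $\zeta_K=Z_K/|Z_K|$, and let $E_k=|Z_k-2^k\zeta_k|$. From (5.1),

$$E_K\le\rho\qquad\text{and}\qquad E_{k-1}\le E_k(1+2^{-k-1}E_k)+\rho,$$

so $E_k\le2(K+1)\rho$ for all $k$. From (5.2),

$$y_{i-1}^2\le y_i\le y_{i-1}^2+2\rho\qquad\text{and}\qquad y_{k_2}\le1+\rho. \tag{5.3}$$

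Hence $|y_i|\le1+\rho$ for all $i$, and each computed load $\tilde h=1+H(y_0-1)$ is at most $1+H\rho$.

Applied to the loads $b_i^2/4$, this gives $|b_i|\le3$. The bounds stated above then apply, and show that $|\tilde h-h(b,\theta)|\le\Pi\rho$ for every load. In particular, the hypothesis of Lemma 5.2 holds. The bounds on $F$ and on the constraints also follow.

The linearized equations can be solved for any right-hand side by forward substitution, moving $Z_K$ radially and keeping $b$ fixed. The amplification is at most $\prod_k\max[1,|Z_k|/2^k]\le2$ along the clock, at most $\Pi$ in the loads, and at most $(2+2\rho)^{k_2}\le\Pi$ in (5.2). This gives the right inverse.

For the direction, take $\dot b$ from Lemma 5.2, set $\dot Z_K=\mathrm i\zeta_K$, and determine the other components from $\dot C_{\mathcal E}=0$. Then $\|\dot X\|\le\Pi$. As $(u,j)$ is valid, $\theta/T\in[\pi/4,\pi/2]$, and so $\dot F=-\sin(\theta/T)\le-\frac12$.

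The recursion $\dot Z_{k-1}=Z_k\dot Z_k/2^k$ gives $|\dot Z_k-\mathrm i\zeta_k|\le\Pi\rho$. Thus the derivative of $\tilde h$ differs by at most $\Pi\rho$ from the derivative of $h$ in Lemma 5.2. For the inequality $C_i=1-y_{k_2}$ associated with this load,

$$\dot C_i=-\dot y_0\prod_{l=0}^{k_2-1}2y_l. \tag{5.4}$$

Suppose first that $\tilde h\le\frac34$, so that $0\le y_0\le1-1/(4H)$. Induction on (5.3) gives

$$y_l\le y_0^{2^l}+(2^{l+1}-2)\rho\le1 . \tag{5.5}$$

For $l\ge k_1$ we have $y_0^{2^l}\le\rho$, and hence $2y_l\le\sqrt\rho$. So $C_i>\frac12$, and the product in (5.4) is at most $2^{k_1}\rho^{1/\gamma}=2^{k_1}\epsilon$. Thus $|\dot C_i|\le\Pi\epsilon$.

Suppose next that $\tilde h>\frac34$. Then $h\ge\frac12$, so $\dot y_0\le-\beta/(4H)$. All $y_l$ are nonnegative by (5.3), and hence $\dot C_i\ge0$. If also $C_i\le\frac12$, then (5.3) shows by backward induction that all $y_l\ge\frac12$. Therefore $\dot C_i\ge\beta/(4H)$. □

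### 5.4 Proof of Theorem 5.1

Consider (1.1) with

$$x=tX,\qquad f(x)=\kappa tF(x/t),\qquad c(x)=t^2C(x/t).$$

Its description has size at most $\Pi$. If $\vartheta(x)\le\delta=t^2\rho$, Lemma 5.3 applies to $X$. The scaling leaves the constraint Hessians unchanged and multiplies their gradients by $t\le1$. Also $|f|\le2\kappa tT\le2$. The problem is therefore $(L,0)$-smooth near $\{\vartheta\le\delta\}$ with $L\le\Pi$.

To obtain a starting point, take any string $u_0$. We may assume that it is not a solution, so that $(u_0,T)$ and $(\mathsf S(u_0),T+1)$ are valid. Set $\theta=(T+1)\pi/4$, evaluate the two corresponding banks on these pairs, and give all other wires the value 1. Every load is then at most $\frac14$. By (5.5), solving the equations gives a feasible point. Computing it to polynomially many digits gives a rational $x^0$ with $\vartheta(x^0)\le\delta/4$.

Let $x$ be any $(\epsilon,\delta)$-Fritz John point, and suppose that no bank gives a solution. Condition (1.2) reads

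$$\Big\|\lambda_0\kappa\nabla F-t\sum_i\lambda_i\nabla C_i\Big\|\le\epsilon\qquad\text{and}\qquad|\lambda_iC_i|\le\rho. \tag{5.6}$$

Taking the inner product with the direction of Lemma 5.3 gives

$$\frac{\lambda_0\kappa}2+\frac t\Pi\sum_{i\in\mathcal I,\ C_i\le1/2}\lambda_i\ \le\ \Pi\epsilon.$$

Since $\epsilon/\kappa=\rho$ and $\epsilon/t\le\rho$, all multipliers appearing here are at most $\Pi\rho$. The remaining inequality multipliers are at most $2\rho$ by (5.6). The right inverse of Lemma 5.3 and (5.6) then give

$$\|\lambda_{\mathcal E}\|\le\Pi(\epsilon/t+\kappa/t+\rho)\le\Pi\rho .$$

This contradicts $\max[\lambda_0,\|\lambda\|_\infty]=1$.

Hence the input signs of one of the eight banks give a solution, which we find by testing each of them. The total time is $\epsilon^{-a}\Pi=O(T^{a/a^*})\,\Pi$, and $a/a^*<1$. □

## 6 Conclusions

A bounded matrix elastic lets an interior-point $\ell_1$-penalty method work with a convex model whose error is of third order, however degenerate the constraints may be. For quadratic problems and $\epsilon\le\delta$, the resulting cost is of order $1/(\epsilon\sqrt\delta)$, up to logarithms and polynomial factors in the dimensions and bounds. Under H, its exponent cannot be improved. Quadratic functions have vanishing higher derivatives, so the case $\delta=\epsilon$ shows that, under H, higher-order methods cannot reduce the exponent $3/2$ of the *total work* for general constraints, although they do reduce the number of evaluations.

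Several limitations remain. The lower bound is conditional, and the upper bound does not cover $\delta<\epsilon$ except by reducing $\epsilon$. The algorithm uses the constants $L$ and $M$, stores a dense matrix of order $n+3m$, and has been analysed only in exact arithmetic. We make no claim about its practical efficiency. An adaptive choice of $\Delta$ and a low-rank matrix elastic would be natural first steps towards an implementation.
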